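\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The Price of Continuous Thrust Directions for Saturated UAVs and UGVs Manipulating an Object}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which wrenches a saturated team of Unmanned Aerial Vehicles (UAVs) and Unmanned Ground Vehicles (UGVs) can apply to an object, at a given pose, when the thrust directions must be continuous functions of the command. It is shown that continuity costs whole vehicles: any subteam that cannot generate an internal force is useless at some attainable command for which it is needed. Conversely, for $m$ degrees of freedom and thrusts in $\R^d$, $d\ge2$, a smooth singularity-free allocation exists on every compact set of wrenches that remain strictly attainable after the loss of any $\lfloor m/d\rfloor$ UAVs. This number is optimal for all $m$ and $d$. For a single rigid body, planar or spatial, tolerance to the loss of one UAV is enough. The allocation error can always be made arbitrarily small. It is zero under a rank condition, met for instance by five or more UAVs on a spatial body with no three attachment points collinear. The proof combines Morse theory with homotopy excision.
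\end{abstract}

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) attached to an object must rotate before it can push in a new direction. Cascade controllers for aerial manipulation therefore need an allocation, that is, a mapping from the requested wrench to the thrusts and attitudes, whose attitude references are continuous. Vessels with azimuth thrusters \cite{sordalen,johansen} and vehicles with tilting rotors \cite{bodie} have the same need.

For a planar bar held by a UAV and an Unmanned Ground Vehicle (UGV), Nguyen and Garone \cite{source} gave a continuous mapping that covers the whole range allowed by the thrust saturation. Nguyen, Han and Hirata \cite{kpca} extended the associated small gain analysis to a general class of thrust-vectoring systems. Their theorem assumes a Lipschitz mapping that respects the input constraints, and they point out that such a mapping is hard to find. Mukwege, Nguyen and Garone \cite{mukwege} used internal forces to build a Lipschitz mapping for a rigid body with any number of thrusters. Its guarantee concerns the unsaturated problem, while saturations are handled by a convex program with a slack variable.

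Two related results also concern unsaturated actuators. Van Goor, Gabellieri and Franchi \cite{vangoor} studied the connectedness of the set of nonvanishing force distributions that produce one fixed wrench. For fixed bidirectional propellers, Franchi and Mizzoni \cite{franchi} related differentiable allocation to the rank left after a propeller is removed, and used the Poincar\'e--Miranda theorem to exclude certain local repairs. None of these works determines whether a continuous allocation exists on a prescribed set of wrenches for a general saturated team.

This paper shows that the question is governed by fault tolerance. Theorem \ref{thm:loss} states that a continuous allocation loses, at some command, any subteam that has no internal force. Theorem \ref{thm:main}, the main result, goes in the opposite direction. If a compact set of wrenches remains strictly attainable after the loss of any $k$ UAVs, it admits smooth allocations with arbitrarily small error, and with zero error under a rank condition. One can take $k=1$ for a rigid body and $k=\lfloor m/d\rfloor$ for a mechanism with $m$ degrees of freedom and thrusts in $\R^d$. Neither value can be lowered. All results concern constant allocation matrices, as obtained at a given pose.

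The tools are classical. Theorem \ref{thm:loss} is in the spirit of the topological obstructions to inverse kinematics \cite{baker}. The index estimates behind Theorem \ref{thm:main} are modeled on the Morse-theoretic proof of the Lefschetz hyperplane theorem \cite[\S7]{milnor}, and its last step adapts the idea of splitting a map along a hypersurface.

The allocation problem is formulated first, and the loss caused by continuity is derived. Next, the existence theorem is obtained from three lemmas, which are proved in the appendices. A switching law that avoids the loss and two examples close the paper.

\section{Notations}

The closed unit ball of $\R^d$ is $B$, the closed $j$-disc is $D^j$, and the $j$-sphere is $\Sp^j$. For $y\neq0$, let $\hat y=y/|y|$. A compact convex set $K$ has relative interior $\ri K$ and support function $h_K(\xi)=\max_{w\in K}\xi\cdot w$. If $0\in\inte K$, its gauge is $\|w\|_K=\min\{t\ge0:w\in tK\}$.

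\begin{definition}
A pair of spaces $(Z,Z')$ is \emph{$r$-connected} if, for $0\le j\le r$, every map $(D^j,\partial D^j)\to(Z,Z')$ is homotopic, as a map of pairs, to a map into $Z'$.
\end{definition}

\begin{definition}
The \emph{index} of a possibly degenerate critical point is the number of negative eigenvalues of the Hessian.
\end{definition}

Two standard results are used.

\emph{(M) Morse theory} \cite[\S3, \S22]{milnor}. Let $g$ be a smooth function with compact sublevel sets on a manifold without boundary, and let $\ell<\ell'$. If every critical point with value in $[\ell,\ell']$ has index greater than $r$, then $(\{g<\ell'\},\{g<\ell\})$ is $r$-connected. Degenerate points are allowed, since a lower bound on the index survives a small perturbation to a Morse function.

\emph{(E) Homotopy excision} \cite{blakers}, \cite[Thm.~4.23]{hatcher}. Let a CW complex $Z$ be the union of subcomplexes $Z_+$ and $Z_-$, with both pairs $(Z_\pm,Z_+\cap Z_-)$ $q$-connected, and let $1\le j\le 2q$. A map $D^j\to Z$ that sends the two halves of $\partial D^j$ into $Z_+$ and $Z_-$ is homotopic, relative to $\partial D^j$, to a map that sends the two halves of $D^j$ into $Z_+$ and $Z_-$.

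\section{Problem Statement}

Consider an object, possibly articulated, with $m$ degrees of freedom. It is acted on by $n$ UAVs whose thrusts lie in $\R^d$, $d\ge2$, and by any number of UGVs. At a given pose, the applied wrench is
\begin{equation}\label{eq:model}
\sum_{i=1}^nG_iF_i+v,\qquad F_i=u_ib_i,
\end{equation}
subject to the saturations
\begin{equation}\label{eq:sat}
0\le u_i\le1,\qquad b_i\in\Sp^{d-1},\qquad v\in C.
\end{equation}
Here $u_i$ is the normalized thrust of UAV $i$ and $b_i$ is its direction. The matrix $G_i\in\R^{m\times d}$ is the transposed Jacobian of the attachment point multiplied by the maximum thrust $U_i>0$; arbitrary matrices are allowed. The compact convex set $C\subset\R^m$ collects the wrenches of the UGVs, and $C=\{0\}$ if there are none. After a translation, $0\in\ri C$.

For a \emph{rigid body} with attachment points $p_i$,
\begin{equation}\label{eq:rigid}
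G_iF=U_i\,(F,\ p_i\times F),
\end{equation}
with $(m,d)=(3,2)$ in the plane and $(m,d)=(6,3)$ in space. In the body frame these matrices do not depend on the pose.

\begin{definition}
An \emph{allocation} on a compact set $K\subset\R^m$ assigns to each command $w\in K$ inputs satisfying (\ref{eq:sat}). Its \emph{error} is the supremum over $K$ of the distance between $w$ and the wrench (\ref{eq:model}). It is \emph{continuous} if the directions $b_i(w)$ are continuous. It is \emph{regular} if $F_i(w)$ and $v(w)$ are smooth and $0<u_i(w)<1$ on $K$.
\end{definition}

Along any Lipschitz command in $K$, a regular allocation satisfies
\begin{equation}\label{eq:gain}
|\dot b_i|\le\Gamma|\dot w|
\end{equation}
almost everywhere, for some constant $\Gamma$. This is the finite gain used in the stability arguments of \cite{source,kpca}. The goal is to find sets $K$ on which regular allocations exist with zero or arbitrarily small error.

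\section{Attainable Wrenches}

For $S\subset\{1,\dots,n\}$, the wrenches attainable with the UAVs of $S$ switched off form the compact convex set
\[
W_S=C+\sum_{i\notin S}G_iB .
\]
Note that $0\in\ri W_S$. Let $W=W_\emptyset$, and define
\[
c_S=m-\dim W_S,\qquad V_k=\bigcap_{|S|\le k}\inte W_S .
\]
The open convex set $V_k$ consists of the wrenches that remain strictly attainable after the loss of any $k$ UAVs. Let $G_S$ be the block row of the $G_i$, $i\in S$, and let $F_S$ and $b_S$ be the corresponding stacked vectors.

\begin{definition}
A subteam $S$ is \emph{independent} if $G_S$ is injective, that is, if its members cannot generate an internal force among themselves.
\end{definition}

The first result states that no fraction of the thrust of an independent subteam can be relied on in all directions.

\begin{theorem}\label{thm:loss}
Let $S\ne\emptyset$ be independent, let $\mu_S>0$ be the smallest singular value of $G_S$, and let $0<\theta\le1$. Every continuous allocation on
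\[
K_\theta=W_S+\theta\sum_{i\in S}G_iB\ \subset\ W
\]
has error at least $\theta\mu_S$. More precisely, there is a command at distance $\theta\mu_S$ from $W_S$ that is missed by at least $\theta\mu_S$.
\end{theorem}
\begin{proof}
Let $\xi(w)$ be the unit vector along $-G_S(G_S^TG_S)^{-1}b_S(w)$. It is continuous, and $\xi\cdot G_ib_i<0$ for all $i\in S$. Since $\xi$ is in the range of $G_S$, one has $\theta\mu_S\xi=G_Sz$ for some $|z|\le\theta$. With $\Pi$ the projection onto $W_S$, the map
\[
w\mapsto\Pi(w)+\theta\mu_S\,\xi(w)
\]
therefore sends $K_\theta$ into itself. By Brouwer's theorem it has a fixed point $w$. There, $\xi$ is an outer normal of $W_S$ at $\Pi(w)$, so that
\[
\xi\cdot\Big(\sum_iu_iG_ib_i+v\Big)\le h_{W_S}(\xi)=\xi\cdot w-\theta\mu_S.\qedhere
\]
\end{proof}

\begin{remark}
Memory and preview do not remove this loss as long as the law is continuous. Feed a dynamic allocator, from a fixed initial state, with the ramp that joins a fixed command to $w$ in a fixed time, however long. If the final directions depend continuously on $w$, the final inputs form a continuous allocation and Theorem \ref{thm:loss} applies.
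\end{remark}

\section{Regular Allocation}

Let $x=(F_1,\dots,F_n,v)\in\R^{dn}\times\spn C$, let $Ax$ denote the wrench (\ref{eq:model}), and define the open sets
\begin{align*}
P&=(\inte B)^n\times\ri C,\\
\Omega&=\{x\in P:F_i\ne0\text{ for all }i\}.
\end{align*}
Then $t\Omega\subset\Omega$ for $0<t\le1$, and
\begin{equation}\label{eq:image}
A(P\cap\{F_S=0\})=\ri W_S .
\end{equation}
When $W$ has interior points, $A$ has a linear right inverse $A^+$. A regular allocation with zero error is a smooth map $x:K\to\Omega$ with $Ax(w)=w$.

The construction has two stages. First, a sphere of force distributions is found whose wrenches wrap once around $K$. This sphere is then deformed until each of its points produces the prescribed wrench.

\subsection{Allocation up to Homotopy}

\begin{lemma}\label{lem:sphere}
Let $m\ge2$ and assume that no subteam of $k+1$ UAVs is independent. Let $K\subset V_k$ be a convex polytope with $0\in\inte K$. There is a continuous map $f:\partial K\to\Omega$, null-homotopic in $\Omega$, such that $Af$ maps $\partial K$ to itself with degree one.
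\end{lemma}
\begin{proof}
See Appendix \ref{app:sphere}.
\end{proof}

\subsection{Correction of the Wrench}

The deformation relies on the following property of a nonempty compact set $X\subset\R^m$ and an integer $r\ge1$: for every $S$, including $S=\emptyset$,
\begin{equation}\label{eq:H}
X\subset\inte W_S\quad\text{or}\quad(d-1)|S|-c_S>r .
\end{equation}
Under this property, any $r$-parameter family of force distributions can follow a motion of its wrenches.

\begin{lemma}\label{lem:lift}
Assume (\ref{eq:H}). Every compact subset of $\Omega$ lies in an open set $O$, with compact closure in $\Omega$, that has the following property. Let $Q$ be a compact polyhedron of dimension at most $r$, let $\varphi_0:Q\to O$ be continuous, and let $H_t:Q\to X$ be a homotopy with $H_0=A\varphi_0$. Then $\varphi_0$ extends to a homotopy $\varphi_t:Q\to O$ with $A\varphi_t=H_{\lambda(t)}$, where $\lambda$ is a continuous nondecreasing map of $[0,1]$ onto itself.
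\end{lemma}
\begin{proof}
See Appendix \ref{app:lift}.
\end{proof}

Lemma \ref{lem:lift} corrects the wrench directly only when $\dim X\le r$. Homotopy excision doubles this range, which is what leads to the optimal number of spare vehicles.

\begin{lemma}\label{lem:split}
Let $K\subset\R^m$, $m\ge2$, be a convex polytope with $0\in\inte K$, and let $X$ be $\partial K$ or $K$. Assume (\ref{eq:H}) and $\dim X\le2r$. Let $f:X\to\Omega$ be continuous with $Af(X)\subset X$, and assume that either
\begin{enumerate}
\item[(i)] $X=\partial K$ and $Af$ has degree one, or
\item[(ii)] $X=K$ and $Af(w)=w$ on $\partial K$.
\end{enumerate}
Then $f$ is homotopic in $\Omega$, relative to $\partial K$ in case (ii), to a map $s$ with $As(w)=w$ on $X$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:split}.
\end{proof}

\subsection{Existence Theorem}

\begin{theorem}\label{thm:main}
Let $k\ge0$ be an integer such that no subteam of $k+1$ UAVs is independent and
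\begin{equation}\label{eq:range}
m<2(k+1)(d-1).
\end{equation}
For every compact $K\subset V_k$ and every $\delta>0$, there is a regular allocation on $K$ with error at most $\delta$. If in addition
\begin{equation}\label{eq:rank}
(d-1)|S|-c_S\ge\frac m2+1\quad\text{whenever }c_S>0,
\end{equation}
there is one with zero error. In both cases $F_i$ and $v$ can be taken polynomial in $w$.
\end{theorem}
\begin{proof}
If nonempty, $V_k$ is open, convex and contains $0$. Hence $K$ may be enlarged to a convex polytope in $V_k$ with $0\in\inte K$.

If $m=1$, interpolate affinely between preimages in $P$ of the two endpoints of $K$. Project each $F_i$ onto $(\ker G_i)^\perp$ and add a small nonzero vector of $\ker G_i$. This gives the result, so let $m\ge2$. Assume first that (\ref{eq:rank}) holds.

\emph{Away from the origin.} Property (\ref{eq:H}) holds for $X=\partial K$ and $r=\lfloor m/2\rfloor$. Indeed, $X\subset\inte W_S$ if $|S|\le k$. If $|S|>k$, the second alternative follows from (\ref{eq:range}) when $c_S=0$ and from (\ref{eq:rank}) when $c_S>0$. Since $m-1\le2r$, Lemmas \ref{lem:sphere} and \ref{lem:split} give a null-homotopic $s:\partial K\to\Omega$ with $As(w)=w$. On $K\setminus\{0\}$, set
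\[
x(w)=\|w\|_K\,s(w/\|w\|_K).
\]
Then $x(w)\in\Omega$ and $Ax(w)=w$.

\emph{Near the origin.} Choose $t\in(0,1)$ such that $tK\subset\inte W_S$ whenever $c_S=0$. By (\ref{eq:rank}), property (\ref{eq:H}) holds for $X=tK$ and $r=\lceil m/2\rceil$. The restriction of $x$ to $\partial(tK)$ is null-homotopic, so it extends to a map $f:tK\to\Omega$. Dividing $f$ by $\max(1,\|Af\|_K/t)$ ensures $Af(tK)\subset tK$ and does not change the boundary values. Lemma \ref{lem:split}(ii) then redefines $x$ on $tK$, so that $x:K\to\Omega$ is continuous and $Ax(w)=w$ everywhere.

\emph{Smoothing.} Write $x(w)=A^+w+z(w)$ with $z(w)\in\ker A$. Approximate $z$ uniformly by a polynomial with values in $\ker A$. The wrench is unchanged, and the values remain in the open set $\Omega$.

If (\ref{eq:rank}) is not assumed, replace $C$ by its closed $\delta/2$-neighborhood. Then all the $c_S$ vanish and $V_k$ grows, so the previous case applies. Project the resulting $v(w)$ onto $C$, shrink it slightly into $\ri C$, and approximate it by a polynomial with values in $\spn C$. The error is at most $\delta$.
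\end{proof}

Condition (\ref{eq:rank}) involves only ranks, and it is void when $C$ has interior points. The two corollaries below identify the number of spare vehicles.

\begin{corollary}\label{cor:general}
Theorem \ref{thm:main} applies to every team with $k=\lfloor m/d\rfloor$. Conversely, for all $m\ge d\ge2$, there are a team and a compact convex set $K\subset V_{k-1}$ on which the error of continuous allocations is bounded away from zero.
\end{corollary}
\begin{proof}
One has $m<(k+1)d\le2(k+1)(d-1)$, which gives both hypotheses.

For the converse, let $n=k$, let the $G_i$ be isometries onto mutually orthogonal subspaces, and let $C$ be the unit ball of $\R^m$. For $t>0$, set $K=(1+t)k^{-1/2}\sum_iG_iB$. An extreme point of $K$ has the form $w=(1+t)k^{-1/2}\sum_iG_iz_i$ with $|z_i|=1$. For each $i$ and for small $t$,
\[
|w-k^{-1/2}G_iz_i|^2=\frac{(k-1)(1+t)^2+t^2}{k}<1 .
\]
Thus $K\subset\inte(C+G_iB)$ for each $i$, and $K\subset V_{k-1}$. For a continuous allocation, the map $w\mapsto-(1+t)k^{-1/2}\sum_iG_ib_i(w)$ has a fixed point in $K$. There, $|w|=1+t$ and $w\cdot G_ib_i<0$ for all $i$. The error is therefore at least $t$.
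\end{proof}

\begin{corollary}\label{cor:rigid}
Consider a planar or spatial rigid body (\ref{eq:rigid}).
\begin{enumerate}
\item[(i)] Every compact $K\subset V_1$ admits regular allocations with arbitrarily small error.
\item[(ii)] The error can be made zero if $d=3$, $n\ge5$ and no three attachment points are collinear, or if $d=2$, $n\ge6$ and the attachment points are distinct.
\item[(iii)] Every continuous allocation on $W$ has error at least $\max_iU_i$. If $\inte W\neq\emptyset$, statement (i) is false with $V_0$ in place of $V_1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Any two UAVs can apply opposite forces along a line through both attachment points. With $k=1$, inequality (\ref{eq:range}) reads $3<4$ or $6<8$. This proves (i).

In the spatial case of (ii), $c_S>0$ requires that two, one or no UAVs remain, and then $c_S$ is at most $1$, $3$ or $6$, respectively. Hence $2|S|-c_S\ge2n-6\ge4$. In the planar case, one or no UAVs remain, $c_S$ is at most $1$ or $3$, and $|S|-c_S\ge n-3\ge3$. So (\ref{eq:rank}) holds.

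For (iii), each singleton is independent with $\mu_{\{i\}}\ge U_i$, and Theorem \ref{thm:loss} applies with $\theta=1$. For $0<t<1$, an allocation on $tW\subset V_0$ with error $\delta$ yields, through $w\mapsto tw$, one on $W$ with error at most $\delta+(1-t)\max_{w\in W}|w|$. Thus $\delta$ is bounded below when $t$ is close to one.
\end{proof}

\section{Switching Allocation}

The loss in Theorem \ref{thm:loss} is caused by the continuity of the law, and not by the rate bound (\ref{eq:gain}). As in hybrid attitude control \cite{mayhew}, discrete decisions remove the obstruction.

\begin{proposition}\label{prop:switch}
Assume $c_{\{i\}}=0$ for all $i$, and let $K\subset\inte W$ be compact. There is a causal switching law, which selects its own initial inputs, that produces every Lipschitz command $w(t)\in K$ exactly. Its inputs are Lipschitz in time and satisfy (\ref{eq:sat}) and (\ref{eq:gain}), with $\Gamma$ independent of the command.
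\end{proposition}
\begin{proof}
Call $z\in\ker A$ valid at $w$ if $A^+w+z\in\Omega$. For $w\in K$, the valid vectors form a nonempty open convex set minus finitely many affine subspaces of codimension $d\ge2$. This set is nonempty and polygonally connected (cf.\ \cite{vangoor}).

Write $K$ as a finite union of compact sets $K_j$, with a vector $z_j$ valid on the closed $\delta_0$-neighborhood of $K_j$. By compactness, there are $\delta\in(0,\delta_0]$ and finitely many polygonal paths, each valid on an associated closed ball, with the following property. If $w\in K_l$ is within $\delta_0$ of $K_j$, one of the paths joins $z_j$ to $z_l$ and its ball contains the $\delta$-neighborhood of $w$.

Start with $z=z_j$, where $w(0)\in K_j$. Each time the arc length of the command reaches a new multiple of $\delta$, select $l$ with $w\in K_l$ and such a path. Move $z$ uniformly along it during the next $\delta$ of arc length. Then $x=A^+w+z$ stays in a fixed compact subset of $\Omega$, and $|\dot x|$ is at most a constant times $|\dot w|$. This gives (\ref{eq:gain}).
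\end{proof}

\section{Examples}

Consider first the inclination of the bar in \cite{source}. Here $m=1$ and $d=2$, so $k=0$ and no thrust has to be kept in reserve. This agrees with Lemma 2 of \cite{source}. The reason is that the joint on the UGV absorbs the force along the bar. By Theorem \ref{thm:loss}, no such lossless mapping exists once some $G_i$ is injective.

Consider next $n\ge2$ UAVs carrying a point mass, so that $m=d$, $G_i=U_iI$ and $C=\{0\}$. The set $W$ is the ball of radius $\sum_iU_i$, and $V_1$ is the open ball of radius
\[
\varrho^*=\sum_iU_i-\max_iU_i .
\]
By Theorems \ref{thm:loss} and \ref{thm:main}, and by rescaling in the case of equality, the centered ball of radius $\varrho$ admits continuous allocations with arbitrarily small error if and only if $\varrho\le\varrho^*$. For instance, three UAVs limited to $5$\,N can produce $15$\,N in any direction of space. Regular allocations with zero error exist for every $\varrho<10$\,N, since (\ref{eq:rank}) holds, and for no $\varrho>10$\,N.

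\section{Conclusions}

The paper relates continuous thrust allocation under saturations to fault tolerance. At a given pose, and up to an arbitrarily small error, a reserve of one UAV suffices for a rigid body and a reserve of $\lfloor m/d\rfloor$ UAVs suffices for any mechanism. Both numbers are optimal, although a particular team may admit regular allocations on some sets larger than $V_k$. Three questions are not settled here. The first is whether zero error is possible without (\ref{eq:rank}), for example with four UAVs on a spatial body. The second is the size of the gain $\Gamma$, which the proof does not estimate. The third is the existence of allocations that are jointly continuous in the wrench and in the pose when $G_i$ or $C$ varies.

\appendices

\section{Proof of Lemma \ref{lem:sphere}}\label{app:sphere}

To push as far as possible in a direction $\xi$, each UAV should point along $G_i^T\xi$. The aim is to find a null-homotopic family of directions in which at most $k$ UAVs at a time are badly oriented.

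\emph{Step 1: a count of the badly oriented UAVs.} If $S$ is not independent, then $G_S^T$ is not surjective. One can therefore choose $a=(a_1,\dots,a_n)\in\R^{dn}$, arbitrarily small, with all $a_i\ne0$ and with $a_S$ outside the range of $G_S^T$ for every such $S$. Set $y_i(\xi)=G_i^T\xi+a_i$. For a sufficiently small $\eta\in(0,\min_i|a_i|)$, the subteam
\[
T(\xi)=\{i:|y_i(\xi)|\le\eta\}
\]
is independent for all $\xi\in\R^m$. In particular $|T(\xi)|\le k$.

Take a smooth function $\chi$ equal to $0$ on $[0,\eta/2]$ and to $1$ on $[\eta,\infty)$, with $\chi'>0$ in between, and with $\chi''\ge0$ wherever $\chi\le1-1/(4n)$. On $\R^m\times(\Sp^{d-1})^n$, define the smooth functions
\[
e_i=\chi(|y_i|)\,\frac{1+\hat y_i\cdot b_i}{2}\in[0,1],\qquad
\Lambda=\sum_i(1-e_i).
\]
Take $\Theta$ smooth on $(-\infty,k+\frac12)$, zero up to $k+\frac14$, with $\Theta'>0$ afterwards and $\Theta\to\infty$ at $k+\frac12$. The function
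\[
g(\xi,b)=(|\xi|^2-1)^2+\Theta(\Lambda)
\]
has compact sublevel sets on the manifold $\{\Lambda<k+\frac12\}$.

\emph{Step 2: for small $a$, every critical point with $0<g<1$ has index at least $m$.} At such a point $\xi\ne0$. If $\Theta'$ vanished, then $\Theta=0$ and $|\xi|=1$, so that $g=0$. Hence $\Theta'>0$ and $k+\frac14<\Lambda<k+\frac12$.

Write $T=T(\xi)$ and $R=\{i:e_i=0\}$. For $i\in R$, the function $e_i$ is at its minimum, so its differential vanishes and its Hessian is positive semidefinite. For $i\notin R$, criticality in $b_i$ gives $b_i=\hat y_i$ and $e_i=\chi(|y_i|)$. Criticality in $\xi$ then gives
\begin{equation}\label{eq:crit}
4(|\xi|^2-1)\xi=\Theta'\sum_{i\in T\setminus R}\chi'(|y_i|)\,G_i\hat y_i .
\end{equation}
Since $\Lambda$ is not an integer, some coefficient $\chi'(|y_i|)$ in (\ref{eq:crit}) is positive. Since $T$ is independent, the right-hand side is nonzero. Thus $\xi$ lies in the range of $G_T$, on which $G_T^T$ is injective. As $|G_i^T\xi|\le2|a|$ for $i\in T$, it follows that $|\xi|<1/2$ for small $a$. The Hessian of $(|\xi|^2-1)^2$ in $\xi$ is then negative definite.

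Define
\[
R'=R\setminus T,\qquad J=\{i\in T:e_i>1-1/(4n)\}.
\]
Every $i\notin R\cup T$ has $e_i=1$. Consequently,
\[
k+\tfrac14<\Lambda\le|R'|+|T|-|J|+\tfrac14 ,
\]
and $|T|\le k$ yields $|R'|\ge|J|+1$.

Restrict $g$ to the local submanifold on which $\xi$ and $b_i$, $i\in R'$, are free, $b_i=\hat y_i(\xi)$ for $i\notin R$, and the other $b_i$ are constant. Its dimension is $m+(d-1)|R'|$. Consider the tangent vectors annihilated by $\mathrm d\Lambda$ and by $\mathrm d|y_i|$ for $i\in J$. They form a space of dimension at least
\[
m+(d-1)(|J|+1)-|J|-1\ge m .
\]
On this space,
\[
\nabla^2g=\nabla^2(|\xi|^2-1)^2-\Theta'\sum_i\nabla^2e_i .
\]
Each $\nabla^2e_i$ is nonnegative there. For $i\in R$ this was seen above. For $i\notin R\cup T$, $e_i$ is locally constant. For $i\in T\setminus R$, the convexity of $|y_i|$ gives $\nabla^2e_i\ge\chi''\,(\mathrm d|y_i|)^2$, where $\chi''\ge0$ unless $i\in J$.

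Hence $\nabla^2g$ is negative on every vector of this space with a nonzero $\xi$-component. It is also negative on the other nonzero vectors, because for $i\in R'$ the point $b_i=-\hat y_i$ is a nondegenerate minimum of $e_i$ on $\Sp^{d-1}$. This proves the claim.

\emph{Step 3: a sphere of directions.} Take a small ball centered at $\xi=0$ on which all $|y_i|>\eta$, and set $b_i=\hat y_i(\xi)$ on it. Its boundary gives a map $(\xi,b):\Sp^{m-1}\to\{g<1\}$ in which $\xi$ has degree one around the origin and $b$ is null-homotopic. By Step 2 and (M), this map can be deformed within $\{g<1\}$ into $\{g<1/4\}$. Both properties persist, since $\xi\ne0$ on $\{g<1\}$.

After the deformation, $1/2<|\xi|^2<3/2$ and $\Lambda<k+\frac12$. Let $\tau=1/(2k+2)$. Since $(k+1)(1-\tau)=k+\frac12$, the set $S=\{i:e_i\le\tau\}$ has at most $k$ elements at each point of the sphere.

\emph{Step 4: a sphere of forces.} For a small $\epsilon>0$, set
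\[
F_i=\epsilon b_i+(1-2\epsilon)\min(1,e_i/\tau)\,\hat y_i ,
\]
where the second term is zero if $e_i=0$. This is continuous, and $|F_i|<1$. The second term vanishes when $b_i=-\hat y_i$, so $F_i$ stays nonzero while that term is scaled down to zero. Choose, by a partition of unity, a continuous $v\in\ri C$ with $\xi\cdot v\ge h_C(\xi)-\epsilon$. Then $x=(F,v)$ maps the sphere into $\Omega$. It is homotopic there to $(\epsilon b,0)$, and hence null-homotopic.

One has $y_i\cdot F_i\ge(1-3\epsilon)|y_i|$ for $i\notin S$ and $y_i\cdot F_i\ge-\epsilon|y_i|$ for $i\in S$. Since $h_{W_S}(\xi)=h_C(\xi)+\sum_{i\notin S}|G_i^T\xi|$, it follows that
\[
\xi\cdot Ax\ge h_{W_S}(\xi)-\kappa(\epsilon+|a|),
\]
where $\kappa$ depends only on the team. Because $K\subset V_k$ is compact and $|S|\le k$, the right-hand side exceeds $h_K(\xi)>0$ when $a$ and $\epsilon$ are small. Thus $Ax\notin K$, and $Ax$ is linearly homotopic to $\xi$ in $\R^m\setminus\{0\}$. Identifying $\Sp^{m-1}$ radially with $\partial K$, the map $f=x/\|Ax\|_K$ has the required properties.

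\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}

The case $S=\emptyset$ of (\ref{eq:H}) gives $X\subset\inte W$, so $A$ is surjective. Let $\rho\ge0$ be a smooth convex function on $P$ with compact sublevel sets, for instance the volume of the polar of $P-x$. Choose $M$ such that $\rho<M$ on the given compact set. By (\ref{eq:image}), the compactness of $X$, and the openness of surjective linear maps, $M$ can be increased so that the following holds. Whenever $X\subset\inte W_S$, each $w\in X$ has a preimage $x'\in P$ with
\begin{equation}\label{eq:comp}
Ax'=w,\qquad F'_S=0,\qquad\rho(x')<M .
\end{equation}
Let $L=M+3$ and define on $\Omega$
\[
\psi=\rho-\epsilon\sum_i\log|F_i|,\qquad O=\{\psi<L\}.
\]
The sublevel sets of $\psi$ are compact in $\Omega$. For small $\epsilon>0$, the set $O$ contains the given compact set.

\emph{Step 1: index estimate.} The claim is that, for small $\epsilon$ and all $w\in X$, every critical point of $\psi$ restricted to $A^{-1}(w)$ with value in $[L-2,L]$ has index greater than $r$.

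Otherwise, there is a sequence $\epsilon\to0$ with such critical points $x$ of index at most $r$. They lie in the compact set $\{\rho\le L\}$, where the first two derivatives of $\rho$ are bounded. Along a subsequence, $\epsilon/|F_i|^2$ tends to infinity for $i$ in some set $S$ and is bounded for $i\notin S$.

Let $N_S$ be the image of $\ker A$ under $x\mapsto F_S$. It equals $\{z:G_Sz\in\spn W_S\}$, and has dimension $d|S|-c_S$ because $A$ is surjective. Fix a linear right inverse $\iota:N_S\to\ker A$ of this projection. The Hessian of $-\epsilon\log|F_i|$ in the direction $z_i$ is
\[
\frac{\epsilon}{|F_i|^2}\big(2(\hat F_i\cdot z_i)^2-|z_i|^2\big).
\]
For $S\neq\emptyset$, take $z\in N_S$ with $z_i\perp F_i$ for all $i\in S$. The Hessian of $\psi$ in the direction $\iota z$ is at most
\[
\Big(\kappa-\min_{i\in S}\epsilon/|F_i|^2\Big)|z|^2,
\]
with $\kappa$ constant along the sequence. The index is thus eventually at least $(d-1)|S|-c_S$. By (\ref{eq:H}), it follows that $X\subset\inte W_S$, which also holds if $S=\emptyset$. In particular $c_S=0$.

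Take $x'$ as in (\ref{eq:comp}) with $w=Ax$. Convexity, together with criticality in the direction $x-x'$, gives
\begin{align*}
\rho(x)-\rho(x')&\le\epsilon\sum_i\frac{F_i\cdot(F_i-F_i')}{|F_i|^2}\\
&\le n\epsilon+\sum_{i\notin S}\frac{\epsilon}{|F_i|}\ \to\ 0 .
\end{align*}
Since $c_S=0$, one has $N_S=\R^{d|S|}$. For $i\in S$, let $z$ have $\hat F_i$ as its only nonzero block. Criticality in the direction $\iota z$ shows that $\epsilon/|F_i|$ is bounded, and the same is true for $i\notin S$. Therefore $\epsilon\log|F_i|\to0$ for all $i$. It follows that $\limsup\psi(x)\le M<L-2$, a contradiction. From now on, $\epsilon$ is fixed so that the claim holds.

\emph{Step 2: descent at constant wrench.} The next claim is that any $\varphi:Q\to O$ can be deformed within $O$ into $\{\psi<L-1\}$ without changing $A\varphi$.

Write $\varphi=A^+A\varphi+z$, and let $N(w,\ell)$ be the set of $z\in\ker A$ such that $A^+w+z\in\Omega$ and $\psi(A^+w+z)<\ell$. Choose $\gamma>0$ with
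\[
(r+2)\gamma<\min\Big(1,\ L-\max_Q\psi\circ\varphi\Big).
\]
By uniform continuity, $Q$ has a triangulation such that $N(w,\ell)\subset N(w',\ell+\gamma)$ whenever $\ell\le L$ and $w,w'$ lie in the image under $A\varphi$ of one simplex. For each $j$-simplex $\sigma$, pick $w_\sigma\in A\varphi(\sigma)$, set $\ell_j=L-(r+1-j)\gamma$, and assign to $\sigma$ the pair
\[
\big(N(w_\sigma,\ell_j),\ N(w_\sigma,\ell_j-1)\big).
\]
This pair is $r$-connected by Step 1 and (M). It contains the pairs of the faces of $\sigma$, and its first member contains $z(\sigma)$. By induction on the skeleta of $Q$, there is a homotopy of $z$ that, on each $\sigma$, stays in the first member and ends in the second. Since $\ell_j+\gamma\le L$, this is the required deformation.

\emph{Step 3: lifting.} By compactness, there is $\delta_0>0$ such that $x+A^+\Delta\in O$ whenever $\psi(x)\le L-1$ and $|\Delta|\le\delta_0$. Divide $[0,1]$ into finitely many intervals on which $H_t$ moves by at most $\delta_0$, uniformly on $Q$. On the interval starting at $t_0$, first apply Step 2, and then add $A^+(H_t-H_{t_0})$. The concatenation of these homotopies proves the lemma.

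\section{Proof of Lemma \ref{lem:split}}\label{app:split}

Take $O\supset f(X)$ from Lemma \ref{lem:lift}, and set $E(Y)=O\cap A^{-1}(Y)$ for $Y\subset X$. Lifting homotopies of discs shows that, for $q\le r$,
\begin{multline}\label{eq:conn}
(Y,Y')\text{ is $q$-connected}\\
\Longrightarrow\ (E(Y),E(Y'))\text{ is $q$-connected}.
\end{multline}
Only finitely many compact polyhedra $Y$ occur below. The sets $E(Y)$ are closed subpolyhedra of the open set $O$, so they are subcomplexes of a common triangulation and (E) applies to them.

Say that $f$ \emph{respects} a cell decomposition of $X$ if $f(\sigma)\subset E(\sigma)$ for every closed cell $\sigma$. Whenever $f$ is deformed on a subcomplex, the homotopy is extended over each higher cell $\sigma$ within $E(\sigma)$, by the homotopy extension property.

\emph{Step 1: a first decomposition.} In case (ii), $f$ already respects the faces of $K$.

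In case (i), let $\Sigma^j$ be the intersection of $\partial K$ with the span of the first $j+1$ coordinate axes. It is a $j$-sphere, divided by $\Sigma^{j-1}$ into two hemispheres $\Sigma^j_\pm$. These hemispheres form a cell decomposition of $\partial K$. Suppose that $f$ respects those of dimension greater than $j$, and that $Af$ maps $\Sigma^j$ to itself with degree one. This holds for $j=m-1$.

Let $j\ge2$ and $q=\min(r,j-1)$, so that $j\le2q$. By (\ref{eq:conn}), the pairs $(E(\Sigma^j_\pm),E(\Sigma^{j-1}))$ are $q$-connected. After a homotopy, one point of $\Sigma^{j-1}$ is mapped into $E(\Sigma^{j-1})$. Regard $\Sigma^j$ as a disc whose boundary is collapsed to this point and whose halves are the hemispheres. By (E), $f|_{\Sigma^j}$ can be deformed in $E(\Sigma^j)$ so that $f(\Sigma^j_\pm)\subset E(\Sigma^j_\pm)$. Then $Af$ preserves $\Sigma^{j-1}$, and has degree one on it by the Mayer--Vietoris sequence.

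When $j=1$ is reached, $Af$ is homotopic to the identity of the circle $\Sigma^1$. Lemma \ref{lem:lift} lifts this homotopy, because $r\ge1$. The resulting map respects all the hemispheres.

\emph{Step 2: refinement.} Cut the current decomposition by a hyperplane, which passes through the origin in case (i). The cells are intersections of $\partial K$ with convex polyhedral cones other than subspaces in case (i), and convex polytopes in case (ii). A $j$-cell $\sigma$ is therefore either left whole, or divided into $\sigma_+$ and $\sigma_-$ along a cell $\sigma_0$, in the way that $D^j$ is divided into its halves.

Treat the divided cells in order of increasing dimension. When $\sigma$ is reached, $f$ already sends $\partial\sigma\cap\sigma_\pm$ into $E(\sigma_\pm)$. The sets $\sigma_\pm$ and $\sigma_0$ are contractible, so the pairs $(E(\sigma_\pm),E(\sigma_0))$ are $r$-connected by (\ref{eq:conn}). Since $j\le2r$, (E) deforms $f|_\sigma$ in $E(\sigma)$, relative to $\partial\sigma$, until $f(\sigma_\pm)\subset E(\sigma_\pm)$. This also gives $f(\sigma_0)\subset E(\sigma_0)$. In case (ii), $f$ respects every subset of $\partial K$ from the start and is kept fixed there. At the end, $f$ respects the refined decomposition.

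\emph{Step 3: exact correction.} Let $\delta_1>0$ be smaller than the distance from the closure of $O$ to the complement of $\Omega$. After finitely many cuts, every cell has diameter less than $\delta_1/\|A^+\|$. The points $w$ and $Af(w)$ lie in a common cell, so the homotopy
\[
f(w)+tA^+\big(w-Af(w)\big),\qquad0\le t\le1,
\]
stays in $\Omega$. It is constant on $\partial K$ in case (ii), and it ends at a map $s$ with $As(w)=w$.

\end{document}
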